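# SOLVING FINITE-DIMENSIONAL INCLUSIONS WITH SINGULAR PRE-DERIVATIVES USING CONVEX BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which strict pre-derivatives a set-valued perturbation with small, possibly non-convex values may have without destroying the solvability of a finite-dimensional inclusion. For pre-derivatives generated by a compact convex set of matrices containing zero, we give a geometric criterion: some convex hypersurface must avoid, also at infinity, the solution set of an adjoint inclusion. The criterion allows singular partial linearizations. It is sufficient for every metrically regular mapping with closed graph, and necessary for strictly differentiable functions with surjective derivative. We deduce the exact Lipschitz threshold for bounded set-valued perturbations of a surjective matrix in arbitrary norms, and show that it can exceed the bound given by the best rank-one reduction. We also determine which positive Lipschitz matrices force every bounded multifunction to have a fixed point. Finally, the criterion is applied to Newton's method with set-valued approximations.

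**Key words.** generalized equation, metric regularity, strict pre-derivative, set-valued perturbation, fixed point, Newton method

**AMS subject classifications.** 49J53, 49J52, 47H04, 47H10, 90C30

## 1. Introduction

Let $X:=\mathbb R^n$ and $Y:=\mathbb R^m$, and let $\Phi:X\rightrightarrows Y$ satisfy $0\in\Phi(\bar x)$. For a perturbation $G:X\rightrightarrows Y$, consider the problem

$$\text{find } x \text{ near } \bar x \text{ such that } 0\in\Phi(x)+G(x). \tag{1.1}$$

It arises at each step of the scheme

$$0\in\mathcal A_k(x_{k+1},x_k)+F(x_{k+1}),\qquad k=0,1,2,\dots, \tag{1.2}$$

studied by Adly, Cibulka and Ngai [1] for the generalized equation $0\in f(x)+F(x)$. There $\Phi=f+F$, and $G=\mathcal A_k(\cdot,x_k)-f$ is the error of a set-valued approximation of $f$.

Besides Lipschitz constants and bounds on the values, [1] discusses strict pre-derivatives in the sense of Ioffe [15] and Pang [21]. When generated by a compact convex set $\mathcal H$ of matrices, they lead to estimates of the form

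$$G(x_1)\subset G(x_2)+\mathcal H(x_1-x_2)+\varepsilon\|x_1-x_2\|\mathbb B_Y. \tag{1.3}$$

An approximation error can be tiny and still vary quickly. This suggests the question treated here. *If the values of $G$ are as small as we please, for which sets $\mathcal H$ does (1.3) force (1.1) to have a solution?*

The metric theory gives a partial answer. If $\Phi$ is metrically regular with constant $\kappa$ and $G$ is Lipschitz with constant $L$, then $\kappa L<1$ suffices. This goes back to Nadler's fixed point theorem [18]; see [2, 9], [1, Theorem 3.4], and the later versions in [5, 7]. For componentwise Lipschitz bounds, the corresponding condition is that the Lipschitz matrix has spectral radius less than one [22, 11]. The theorems on sets of operators in [20, 6] and [1, Theorem 4.3] assume that every partial linearization is regular. In our notation, each of these hypotheses makes $\Phi+H(\cdot-\bar x)$ metrically regular for all $H\in\mathcal H$. The bound $\kappa L<1$ is optimal if regularity itself is to be preserved [10, 12], but this does not settle the question of solvability.

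Topological arguments give a different partial answer. If $\Phi$ is a linear surjection and $G$ is continuous and bounded, with non-empty closed convex values, then Kakutani's theorem solves (1.1) without any restriction on $\mathcal H$. Halkin's open mapping theorem [14] for differentiable functions is of the same kind. These arguments fail for general values, since continuous compact-valued self-mappings of a disc need not have fixed points [19].

Our answer uses the coderivative $D^*\Phi$ and the sets

$$\Sigma(\nu):=\{v\in Y:\ 0\in D^*\Phi(\bar x,0)(v)+\mathcal H^T(v-\nu)\},\qquad \nu\in Y. \tag{1.4}$$

Regularity of all partial linearizations means that $\Sigma(0)=\{0\}$. We require only that, for some $\nu$, the set $\Sigma(\nu)$ avoid the boundary of a proper closed convex neighborhood of the origin, also at infinity. The neighborhood may be unbounded. We call such a pair a *barrier*. For $0\in\mathcal H$, we prove the following.

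- A barrier guarantees solvability for every metrically regular $\Phi$ with closed graph (Theorem 3.3).
- If $\Phi$ is a strictly differentiable function with surjective derivative, a barrier is also necessary (Theorem 4.3).

Section 2 collects the tools, and Sections 3 and 4 contain these two results. In Section 5, we find the exact Lipschitz threshold for a surjective matrix and any pair of norms. An example shows that half-spaces do not suffice as barriers. We also prove that an entrywise positive Lipschitz matrix of order $n\ge2$ forces every bounded multifunction to have a fixed point if and only if some principal submatrix of order $n-1$ has spectral radius at most one. Section 6 returns to the scheme (1.2).

## 2. Mathematical background

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We write $\mathbb B[x,r]$ for a closed ball and $\mathbb B_X,\mathbb B_Y$ for the closed unit balls. The interior, closure, boundary and convex hull of a set are denoted by int, cl, bd and co. The recession cone of a closed convex set $M$ is $M^\infty$.

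**Standing assumption.** $\mathcal H$ is a compact convex set of $m\times n$ matrices, and $0\in\mathcal H$.

Put $\mathcal Hd:=\{Hd:H\in\mathcal H\}$, $\mathcal H^Tu:=\{H^Tu:H\in\mathcal H\}$, and $\mathcal H_\varepsilon:=\{H+E:H\in\mathcal H,\ \|E\|\le\varepsilon\}$. Then $\mathcal H_\varepsilon d=\mathcal Hd+\varepsilon\|d\|\mathbb B_Y$.

A mapping $G:X\rightrightarrows Y$ is *$\mathcal H$-Lipschitz* on $U\subset X$ if its values on $U$ are non-empty and closed and

$$G(x_1)\subset G(x_2)+\mathcal H(x_1-x_2)\quad\text{for all }x_1,x_2\in U.$$

Its graph over any closed subset of $U$ is then closed. We say that $G$ has the *strict pre-derivative* $\mathcal H$ at $\bar x$ if, for each $\varepsilon>0$, it is $\mathcal H_\varepsilon$-Lipschitz near $\bar x$. We call $G$ *bounded* if its range is bounded.

A mapping $\Phi$ with $0\in\Phi(\bar x)$ is *metrically regular* at $(\bar x,0)$ with constant $\kappa$ if $d(x,\Phi^{-1}(y))\le\kappa\,d(y,\Phi(x))$ for all $(x,y)$ near $(\bar x,0)$. It is *hemiregular* there if $d(\bar x,\Phi^{-1}(y))\le\kappa\|y\|$ for some $\kappa$ and all $y$ near $0$.

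Let $N_C$ be the limiting normal cone to a locally closed set $C$. The coderivative of $\Phi$ is

$$D^*\Phi(x,y)(v):=\{x^*:(x^*,-v)\in N_{\operatorname{gph}\Phi}(x,y)\}.$$

For a function with strict derivative $A$ at $x$, it equals $\{A^Tv\}$. We use three facts from [25, Proposition 6.6 and Theorems 6.42, 8.15, 9.43].

(F1) The graph of $N_C$ is closed relative to $C$.

(F2) Suppose that a finite convex function $E$ has a local minimum at $p$ on $C_1\cap C_2$, where both sets are locally closed at $p$ and $N_{C_1}(p)\cap(-N_{C_2}(p))=\{0\}$. Then $0\in\partial E(p)+N_{C_1}(p)+N_{C_2}(p)$.

(F3) A mapping $\Phi$ with closed graph is metrically regular at $(\bar x,0)$ if and only if $0\in D^*\Phi(\bar x,0)(v)$ implies $v=0$.

**LEMMA 2.1.** *Let $G$ be $\mathcal H$-Lipschitz on $U$.*

(i) *If $x\in\operatorname{int}U$ and $z\in G(x)$, then $D^*G(x,z)(u)\subset\mathcal H^Tu$ for each $u\in Y$.*

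(ii) *For $s>0$, the mapping $x\mapsto sG((x-x_0)/s)$ is $\mathcal H$-Lipschitz on $x_0+sU$.*

(iii) *If $G(U)\subset\eta\mathbb B_Y$ and $\zeta:U\to[0,1]$ is Lipschitz with constant $l$, then $\zeta G$ is $\mathcal H_{l\eta}$-Lipschitz on $U$.*

*Proof.* (i) Let $(x^*,-u)$ be a regular normal to $\operatorname{gph}G$ at $(x,z)$, and let $d\in X$. For small $t>0$, there is $H_t\in\mathcal H$ with $z+tH_td\in G(x+td)$. Hence $\langle x^*,d\rangle\le\max_{H\in\mathcal H}\langle H^Tu,d\rangle$. Since $\mathcal H^Tu$ is compact and convex, it contains $x^*$. The inclusion passes to limiting normals.

Assertion (ii) is immediate. For (iii), let $z\in G(x)$ and choose $H\in\mathcal H$ with $z':=z+H(x'-x)\in G(x')$. Then

$$\zeta(x')z'-\zeta(x)z=\zeta(x')H(x'-x)+(\zeta(x')-\zeta(x))z,$$

and $\zeta(x')H\in\mathcal H$. □

## 3. Stability of solvability under perturbation

In this section, $\Phi:X\rightrightarrows Y$ has closed graph, $0\in\Phi(\bar x)$, and $\Sigma(\nu)$ is given by (1.4).

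**DEFINITION 3.1.** The mapping $\Phi$ *tolerates* $\mathcal H$ at $\bar x$ if there are $\varepsilon,\tau,r_0>0$ with the following property. Whenever $0<r\le r_0$ and $G$ is $\mathcal H_\varepsilon$-Lipschitz on $\mathbb B[\bar x,r]$ with $G(\mathbb B[\bar x,r])\subset(r/\tau)\mathbb B_Y$, the inclusion (1.1) has a solution in $\mathbb B[\bar x,r]$.

Let $\mathcal M$ be the family of closed convex sets $M\subset Y$ such that $0\in\operatorname{int}M$ and $M\ne Y$.

**DEFINITION 3.2.** A pair $(\nu,M)\in Y\times\mathcal M$ is a *barrier* for $(\Phi,\mathcal H)$ at $\bar x$ if

$$\Sigma(\nu)\cap\operatorname{bd}M=\emptyset\qquad\text{and}\qquad\Sigma(0)\cap\operatorname{bd}M^\infty\subset\{0\}. \tag{3.1}$$

Let $\gamma(v):=\inf\{t>0:v\in tM\}$ be the gauge of $M$, and put

$$D_M:=\operatorname{cl}\{\gamma>0\}=Y\setminus\operatorname{int}M^\infty.$$

We have $\operatorname{bd}M=\{\gamma=1\}$ and $M^\infty=\{\gamma=0\}$. By positive homogeneity, (3.1) is equivalent to

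$$0\notin D^*\Phi(\bar x,0)(v)+\mathcal H^T(v-\gamma(v)\nu)\quad\text{for all }v\in D_M\setminus\{0\}. \tag{3.2}$$

Since $M\neq Y$, the convex set $\operatorname{int}M^\infty$ does not contain $0$. Therefore

$$D_M\cup(-D_M)=Y. \tag{3.3}$$

**THEOREM 3.3.** *Let $\Phi$ have closed graph and be metrically regular at $(\bar x,0)$. If $(\Phi,\mathcal H)$ has a barrier at $\bar x$, then $\Phi$ tolerates $\mathcal H$ at $\bar x$.*

*Proof.* Assume that $\bar x=0$. Let $(\nu,M)$ be a barrier with gauge $\gamma$. As $\gamma$ is sublinear, non-negative and not identically zero, there is $e\ne0$ with $\langle e,\cdot\rangle\le\gamma$. In particular, $D_M$ contains the half-space $\{\langle e,\cdot\rangle\ge0\}$. Set

$$\gamma_\varepsilon(v):=\max\{\gamma(v),\ \langle e,v\rangle+\varepsilon\|v\|\},$$

so that $\gamma\le\gamma_\varepsilon\le\gamma+\varepsilon\|\cdot\|$.

We claim that, for some $\varepsilon>0$,

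$$0\notin D^*\Phi(x,y)(v)+\mathcal H_\varepsilon^T(v-\nu)+\varepsilon\mathbb B_X \tag{3.4}$$

whenever $y\in\Phi(x)$, $\|x\|\le\varepsilon$, $\|y\|\le\varepsilon$ and $\gamma_\varepsilon(v)=1$.

Suppose not, and take counterexamples $(x_k,y_k,v_k)$ with $\varepsilon_k\downarrow0$. The norms $\|v_k\|$ are bounded away from zero. We may assume that $\hat v_k:=v_k/\|v_k\|$ converges to some $v$. Then $1/\|v_k\|=\gamma_{\varepsilon_k}(\hat v_k)\to\gamma(v)$. For each $k$, either $\gamma(\hat v_k)>0$ or $\langle e,\hat v_k\rangle>-\varepsilon_k$, so $v\in D_M$. Divide the inclusion violating (3.4) by $\|v_k\|$. Its coderivative term is bounded because the other two terms are. Passing to the limit by (F1) contradicts (3.2), and the claim follows.

Fix this $\varepsilon$, and choose $c\in(0,1]$ such that $\gamma_\varepsilon\le1$ on $c\mathbb B_Y$. Take $\kappa,b>0$ such that $d(0,\Phi^{-1}(y))\le\kappa\|y\|$ for $\|y\|\le b$. Put

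$$C:=1/\varepsilon+2\|\nu\|+\kappa\|e\|,\qquad\tau:=2C/\varepsilon.$$

Choose $r_0\in(0,\varepsilon]$ with $r_0\|e\|\le\varepsilon\tau b$ and $(1+C/c)r_0\le\varepsilon\tau$. Let $r$ and $G$ be as in Definition 3.1, and write $\eta:=r/\tau$.

For $j=1,2,\dots$, define

$$\sigma_j(w):=\max\{\langle v,w\rangle:\ \gamma_\varepsilon(v)\le1,\ \|v\|\le j\}.$$

Then $\sigma_j\ge c\|\cdot\|$. Consequently, the convex function

$$E_j(x,y,z):=\sigma_j(y+z)-\langle\nu,z\rangle+\varepsilon\|x\|$$

is coercive on the closed set $\{(x,y,z):\|x\|\le r,\ y\in\Phi(x),\ z\in G(x)\}$.

To obtain a point of this set, put $y_0:=(\eta/\varepsilon)e$. Choose $x_0\in\Phi^{-1}(y_0)$ with $\|x_0\|\le\kappa\|y_0\|\le r/2$, and choose any $z_0\in G(x_0)$. For all $v$,

$$\langle v,y_0+z_0\rangle\le(\eta/\varepsilon)(\langle e,v\rangle+\varepsilon\|v\|)\le(\eta/\varepsilon)\gamma_\varepsilon(v).$$

Hence $\sigma_j(y_0+z_0)\le\eta/\varepsilon$.

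Let $(x_j,y_j,z_j)$ minimize $E_j$ on the above set, and put $w_j:=y_j+z_j$. Comparison with $(x_0,y_0,z_0)$ gives

$$\sigma_j(w_j)+\varepsilon\|x_j\|\le C\eta. \tag{3.5}$$

Thus $\|x_j\|\le r/2$ and $\|y_j\|\le(1+C/c)\eta\le\varepsilon$.

Apply (F2) to the constraints $y\in\Phi(x)$ and $z\in G(x)$. The qualification condition holds because $D^*G(x_j,z_j)(0)=\{0\}$ by Lemma 2.1(i). Using the same lemma again, we obtain $v_j\in\partial\sigma_j(w_j)$ with

$$0\in D^*\Phi(x_j,y_j)(v_j)+\mathcal H_\varepsilon^T(v_j-\nu)+\varepsilon\mathbb B_X.$$

The vector $v_j$ attains the maximum defining $\sigma_j(w_j)$, and (3.4) forces $\gamma_\varepsilon(v_j)<1$. It is therefore a local, and hence a global, maximizer of $\langle\cdot,w_j\rangle$ on $j\mathbb B_Y$. So $\sigma_j(w_j)=j\|w_j\|$, and (3.5) gives $w_j\to0$. Both graphs are closed, so a cluster point of the bounded sequence $(x_j,y_j,z_j)$ provides a solution of (1.1) in $\mathbb B[0,r]$. □

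**Remark 3.4.** (i) The pair $(0,\mathbb B_Y)$ is a barrier exactly when $\Sigma(0)=\{0\}$. By (F3), this says that $\Phi+H(\cdot-\bar x)$ is metrically regular at $(\bar x,0)$ for every $H\in\mathcal H$. This is the case covered by the hypotheses recalled in the introduction. Other barriers allow singular partial linearizations, at the price of requiring small values of $G$.

(ii) Let $\Phi$ tolerate $\mathcal H$, and let $G$ have the strict pre-derivative $\mathcal H$ at $\bar x$. Suppose that $G(x)\subset\ell\|x-\bar x\|\mathbb B_Y$ near $\bar x$, where $\tau\ell<1$. Applying Definition 3.1 to $G-y$ with $r=\tau\|y\|/(1-\tau\ell)$ yields

$$d(\bar x,(\Phi+G)^{-1}(y))\le\frac{\tau}{1-\tau\ell}\|y\|\quad\text{for all }y\text{ near }0.$$

Thus $\Phi+G$ is hemiregular, as in [1, Remark 3.5(i)].

## 4. Necessity of the barrier

When there is no barrier, we construct a perturbation that admits no solution. One can view $z\in G(x)$ as an evader that stays in a bounded region while avoiding the pursuer $-Ax$. Evasion problems are classical [24], and pursuit has been related to fixed points in [17]. The construction borrows gluing by maxima from the theory of viscosity subsolutions [8], and its last step is a viability argument [3]. Convex hulls of connected components play a role similar to the one they have in convex integration [13].

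Given $Q\subset Y$, a real function on an open subset of $Y$ is a *$Q$-function* if it is locally the maximum of finitely many $C^1$ functions whose gradients lie in $Q$.

**LEMMA 4.1.** *Let $\Omega\subset Y$ be an open set that contains $0$ and meets $\operatorname{bd}M$ for every $M\in\mathcal M$. For each $\Lambda>0$, there are a compact set $Q\subset\Omega$ and a $Q$-function $\varphi:Y\to\mathbb R$ such that $\varphi$ is constant outside a bounded set, $\varphi(0)=0$, and $\varphi(w)\ge\Lambda\|w\|$ near $0$.*

*Proof.* Let $\mathcal F$ consist of the functions on $Y$ that are constant outside a bounded set and are $Q$-functions for some compact $Q\subset\Omega$. This class is closed under finite maxima and addition of constants. Put

$$S:=\{v\in\Omega:\ \text{some }\varphi\in\mathcal F\text{ equals }\langle v,\cdot\rangle\text{ near }0\}.$$

The zero function shows that $0\in S$. We establish three properties.

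(a) *$S$ is open and relatively closed in $\Omega$.* Fix a $C^1$ function $\chi:Y\to[0,1]$ that equals $1$ near $0$, vanishes outside $\mathbb B_Y$, and satisfies $\|\nabla\chi\|\le2$. Let $\varphi\in\mathcal F$ equal $\langle v,\cdot\rangle$ on $2s\mathbb B_Y$, and suppose that $\mathbb B[v,3\|v'-v\|]\subset\Omega$. The function

$$w\mapsto\varphi(w)+\chi(w/s)\langle v'-v,w\rangle$$

agrees with $\varphi$ outside $s\mathbb B_Y$. For $\|w\|<2s$, it is $C^1$ with gradient in $\mathbb B[v,3\|v'-v\|]$. It belongs to $\mathcal F$ and equals $\langle v',\cdot\rangle$ near $0$, so $v'\in S$. This proves both assertions.

(b) *If $\mathbb B[v,c]\subset\operatorname{co}S$, then some $\varphi\in\mathcal F$ satisfies $\varphi(0)=0$ and $\varphi(w)\ge\langle v,w\rangle+c\|w\|$ near $0$.* Since $\operatorname{co}S$ is open, the compact ball lies in the convex hull of finitely many points of $S$. Take the maximum of the corresponding functions.

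(c) *$\Omega\cap\operatorname{co}S\subset S$.* Let $v\in\Omega\cap\operatorname{co}S$. Choose $c>0$ and $\varphi$ as in (b), with the inequality valid on $s\mathbb B_Y$. On that ball, replace $\varphi$ by $\max\{\varphi,\langle v,\cdot\rangle+cs/2\}$. Nothing changes where $\|w\|\ge s/2$, so the new function is in $\mathcal F$. Near $0$ it equals $\langle v,\cdot\rangle+cs/2$. Hence $v\in S$.

Suppose that $\operatorname{co}S\ne Y$. Then $M:=\operatorname{cl}\operatorname{co}S$ belongs to $\mathcal M$, and $\operatorname{int}M=\operatorname{co}S$. Take $v\in\Omega\cap\operatorname{bd}M$ and an open ball around $v$ contained in $\Omega$. The ball meets $S$ by (c), so it lies in $S$ by (a). This gives $v\in\operatorname{int}M$, a contradiction. Therefore $\operatorname{co}S=Y$, and (b) applies to $\mathbb B[0,\Lambda]$. □

**THEOREM 4.2.** *Let $A$ be a surjective $m\times n$ matrix such that $(A,\mathcal H)$ has no barrier at $0$. For every $\varepsilon>0$, there is a bounded mapping $G$ that is $\mathcal H_\varepsilon$-Lipschitz on $X$ and satisfies $0\notin Ax+G(x)$ for all $x\in X$.*

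*Proof.* Define

$$\mathcal P:=\{(v,u)\in Y\times Y:\ d(-A^Tv,\mathcal H^Tu)<\varepsilon\|u\|\},\qquad\Omega(\nu):=\{v:(v,v-\nu)\in\mathcal P\}.$$

The set $\mathcal P$ is open and invariant under multiplication by non-zero scalars. Since $A^T$ is injective,

$$v\ne0\ \text{ and }\ 0\in A^Tv+\mathcal H^Tu\quad\Longrightarrow\quad(v,u)\in\mathcal P. \tag{4.1}$$

*Step 1. Consequences of the absence of barriers.* Let $\|\nu\|=1$. Then $0\in\Omega(\nu)$. Suppose that $\Omega(\nu)$ misses $\operatorname{bd}M$ for some $M\in\mathcal M$ with gauge $\gamma$. Then $(v,v-\gamma(v)\nu)\notin\mathcal P$ when $\gamma(v)>0$, and by continuity this holds on $D_M$. Now (4.1) gives (3.2), contrary to the hypothesis. Thus Lemma 4.1 applies to $\Omega(\nu)$.

Since $(0,\mathbb B_Y)$ is not a barrier, (4.1) also shows that the open set $\Omega(0)$ is non-empty. It contains a basis $b_1,\dots,b_m$ of $Y$. After multiplying the basis by a large number, we have

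$$Q_0:=\{tb_i:\ |t|\ge1,\ 1\le i\le m\}\subset\Omega(\nu)\quad\text{whenever }\|\nu\|\le2. \tag{4.2}$$

Introduce the norm $\beta(w):=\max_i|\langle b_i,w\rangle|$. If $g$ is $C^1$ on $(0,\infty)$ and $g'\ge1$, then $g\circ\beta$ is a $Q_0$-function on $Y\setminus\{0\}$.

*Step 2. Functions with a pole.* Fix a unit vector $\nu$. Lemma 4.1 gives a compact set $Q_\nu\subset\Omega(\nu)$, a number $s>0$, and a $Q_\nu$-function $\varphi$ that is constant outside a bounded set, with $\varphi(0)=0$ and $\varphi\ge2\beta$ on $\{\beta\le s\}$.

Choose $s'\in(0,s)$ such that $\varphi<s/2$ on $\{\beta\le s'\}$. Choose a $C^1$ function $g$ on $(0,\infty)$ such that $g'\ge1$, $g(t)=t+s/2$ for $t\ge s'$, and $g(t)-\log t$ is constant near $0$. Define

$$\varphi_\nu:=\begin{cases}g\circ\beta&\text{on }\{0<\beta\le s'\},\\ \max\{\varphi,g\circ\beta\}&\text{on }\{s'\le\beta\le s\},\\ \varphi&\text{on }\{\beta\ge s\}.\end{cases}$$

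We have $g\circ\beta>\varphi$ where $\beta=s'$, and $g\circ\beta<\varphi$ where $\beta=s$. So $\varphi_\nu$ is a $(Q_\nu\cup Q_0)$-function on $Y\setminus\{0\}$. After adding a constant, we may assume that $\varphi_\nu=\log\beta$ near $0$.

By the compactness of $Q_\nu$, the openness of $\mathcal P$, and (4.2), there is $\delta_\nu\in(0,1/3]$ such that

$$Q_\nu\cup Q_0\subset\Omega(\nu')\quad\text{whenever }\|\nu'-\nu\|\le3\delta_\nu. \tag{4.3}$$

*Step 3. Definition of $G$.* Cover the unit sphere by finitely many balls $\mathbb B[\nu_j,\delta_j]$, where $\|\nu_j\|=1$ and $\delta_j:=\delta_{\nu_j}$. Write $\varphi_j:=\varphi_{\nu_j}$. Choose $s_0\in(0,1]$ and $C>0$ such that, for all $j$,

$$\varphi_j=\log\beta\ \text{ on }\{0<\beta<s_0\},\qquad|\varphi_j|\le C\ \text{ on }\{\beta\ge s_0\}.$$

Take $C^1$ functions $\chi_j:Y\to[0,\infty)$ with the following properties:

- $\chi_j(z)=0$ if $z=0$ or $z/\|z\|\in\mathbb B[\nu_j,\delta_j]$;
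- for $\|z\|\ge1$, the value $\chi_j(z)$ depends only on $z/\|z\|$, and it exceeds $2C$ if $z/\|z\|\notin\mathbb B[\nu_j,2\delta_j]$.

Then $\min_j\chi_j\equiv0$. Put $\rho(z):=(1+\|z\|^2)^{1/2}$. As $\|z\|\to\infty$, both $\nabla\chi_j(z)$ and $\nabla\rho(z)-z/\|z\|$ tend to zero. Hence there is $R\ge2$ such that

$$\rho(z)\ge R\ \text{ and }\ \chi_j(z)\le2C\quad\Longrightarrow\quad\|\nabla(\rho+\chi_j)(z)-\nu_j\|\le3\delta_j. \tag{4.4}$$

With the convention $\varphi_j(0):=-\infty$, set

$$h(x,z):=\rho(z)-R-C+\min_j\{\chi_j(z)-\varphi_j(Ax+z)\},\qquad G(x):=\{z:h(x,z)\le0\}.$$

The function $h$ is continuous with values in $(-\infty,+\infty]$, so $G$ has closed graph. Each $z\in G(x)$ satisfies $Ax+z\ne0$ and $\rho(z)\le R+2C$. The graph is non-empty, because $0\in G(x)$ when $\beta(Ax)\ge s_0$.

*Step 4. The Lipschitz property.* We claim that, for $z\in G(x)$ and $d\in X\setminus\{0\}$, there is $p\in\mathcal H_\varepsilon d$ such that

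$$z+tp\in G(x+td)\quad\text{for all small }t>0. \tag{4.5}$$

This is clear if $h(x,z)<0$. Let $h(x,z)=0$ and $w:=Ax+z$. We first find $C^1$ functions $\alpha$ near $z$ and $\psi$ near $w$ such that

$$h(x',z')\le\alpha(z')-\psi(Ax'+z')\ \text{ near }(x,z),\qquad\alpha(z)=\psi(w),\qquad\nabla\psi(w)\in\Omega(\nabla\alpha(z)). \tag{4.6}$$

*Case 1: $\beta(w)<s_0$.* Choose $b\in\{\pm b_1,\dots,\pm b_m\}$ with $\langle b,w\rangle=\beta(w)$. Take $\alpha:=\rho-R-C$ and $\psi:=\log\langle b,\cdot\rangle$. Since $\nabla\psi(w)=b/\beta(w)\in Q_0$ and $\|\nabla\alpha\|\le1$, (4.2) gives (4.6).

*Case 2: $\beta(w)\ge s_0$.* The minimum in the definition of $h(x,z)$ is at most $C$. Hence $\rho(z)\ge R$, and an index $j$ attaining the minimum satisfies $\chi_j(z)\le2C$. Take $\alpha:=\rho+\chi_j-R-C$, and let $\psi$ be a function active at $w$ in a local representation of $\varphi_j$ as a maximum. Then (4.3) and (4.4) give (4.6).

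In either case, put $v:=\nabla\psi(w)$ and $u:=v-\nabla\alpha(z)$. There is $H\in\mathcal H$ with $\|A^Tv+H^Tu\|<\varepsilon\|u\|$. Let $p:=Hd+\varepsilon\|d\|u/\|u\|$. The derivative of the majorant in (4.6) in the direction $(d,p)$ is

$$-\langle v,Ad\rangle-\langle u,p\rangle=-\langle A^Tv+H^Tu,d\rangle-\varepsilon\|u\|\|d\|<0.$$

This proves (4.5).

Finally, fix $z\in G(x)$ and $d\ne0$. The set of $t\in[0,1]$ for which $G(x+td)$ meets $z+t\mathcal H_\varepsilon d$ is closed and contains $0$. By (4.5) and the convexity of $\mathcal H_\varepsilon d$, its largest element is $1$. Thus all values of $G$ are non-empty, and $G$ is $\mathcal H_\varepsilon$-Lipschitz on $X$. □

Call $G$ *negligible* at $\bar x$ if, for each $\ell>0$, one has $G(x)\subset\ell\|x-\bar x\|\mathbb B_Y$ for all $x$ near $\bar x$. We can now answer the opening question for smooth $\Phi$. Condition (d) below is a set-valued counterpart of the conclusion of Halkin's theorem [14].

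**THEOREM 4.3.** *Let $f:X\to Y$ be strictly differentiable at $\bar x$, with $f(\bar x)=0$ and surjective derivative $A$. The following are equivalent:*

(a) *$(A,\mathcal H)$ has a barrier at $0$;*

(b) *$f$ tolerates $\mathcal H$ at $\bar x$;*

(c) *$f+G$ is hemiregular at $(\bar x,0)$ for every $G$ that is negligible and has the strict pre-derivative $\mathcal H$ at $\bar x$;*

(d) *for every such $G$, the mapping $f+G$ sends neighborhoods of $\bar x$ to neighborhoods of $0$;*

(e) *there is $\varepsilon>0$ such that $A+G$ is surjective for every bounded $G$ that is $\mathcal H_\varepsilon$-Lipschitz on $X$.*

*Proof.* Theorem 3.3 and Remark 3.4(ii) give (a) ⇒ (b) ⇒ (c), and (c) ⇒ (d) is clear. For (a) ⇒ (e), fix $y\in Y$ and apply Theorem 3.3 to $\Phi=A$ and the perturbation $x\mapsto s(G(x/s)-y)$, with $s>0$ small. Theorem 4.2 gives (e) ⇒ (a).

It remains to disprove (d) when (a) fails. The remainder $f-A(\cdot-\bar x)$ has strict derivative zero at $\bar x$ and can be absorbed into $G$. So we may assume that $\bar x=0$ and $f=A$.

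For $k\ge1$, let $G_k$ be given by Theorem 4.2 with $\varepsilon=1/k$. Choose $y_k=Ax_k$ with $\|y_k\|=4^{-k}$. The open sets

$$U_k:=\{x:\|Ax-y_k\|<4^{-k}/2\}$$

are pairwise disjoint. Let $\zeta_k:X\to[0,1]$ be Lipschitz, equal to $0$ outside $U_k$, and equal to $1$ where $\|Ax-y_k\|\le4^{-k-1}$. By Lemma 2.1, for small $s_k>0$ the mapping

$$\widetilde G_k(x):=\zeta_k(x)\,s_kG_k((x-x_k)/s_k)$$

is $\mathcal H_{2/k}$-Lipschitz on $X$, and its range lies in $\frac{4^{-k}}{8k}\mathbb B_Y$. Let $G$ equal $\widetilde G_k$ on each $U_k$, and $\{0\}$ elsewhere.

On $U_k$ we have $\|Ax\|>4^{-k}/2$. Hence $G$ is negligible at $0$, and a small ball around $0$ meets only sets $U_k$ with large indices. A segment joining two different sets $U_k$ contains a point outside all of them, where $G$ and every $\widetilde G_k$ equal $\{0\}$. Splitting the segment there and using convexity, we see that $G$ has the strict pre-derivative $\mathcal H$ at $0$.

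Suppose that $y_k=Ax+z$ with $z\in G(x)$. If $\|z\|\le4^{-k-1}$, then $\zeta_k(x)=1$. In that case $\xi:=(x-x_k)/s_k$ satisfies $0\in A\xi+G_k(\xi)$, which is impossible. If $\|z\|>4^{-k-1}$, then $x\in U_l$ for some $l<k$. This gives $\|Ax+z\|>\frac38\,4^{-l}>\|y_k\|$, again a contradiction. So the range of $A+G$ omits the sequence $y_k\to0$. □

## 5. Sharp Lipschitz bounds

Equip $X$ and $Y$ with arbitrary norms $\|\cdot\|_X$ and $\|\cdot\|_Y$, and denote the dual norms by $\|\cdot\|_{X^*}$ and $\|\cdot\|_{Y^*}$. For a surjective matrix $A$, define

$$\varrho(A):=\sup_{\nu\in Y,\ M\in\mathcal M}\ \inf_{v\in\operatorname{bd}M}\ \frac{\|A^Tv\|_{X^*}}{\|v-\nu\|_{Y^*}}, \tag{5.1}$$

where a quotient with zero denominator is $+\infty$. The choice $(\nu,M)=(0,\mathbb B_Y)$ gives the modulus of linear openness of $A$, which is the classical bound on Lipschitz constants.

**THEOREM 5.1.** *Let $A$ be surjective. Consider bounded mappings $G:X\rightrightarrows Y$ with non-empty closed values that are Pompeiu–Hausdorff Lipschitz with constant $L$ in the given norms.*

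(i) *If $L<\varrho(A)$, then $0\in Ax+G(x)$ is solvable for every such $G$. When $A$ is invertible, this also holds for $L=\varrho(A)$.*

(ii) *If $L>\varrho(A)$, the inclusion is unsolvable for some such $G$.*

*Proof.* Let $\mathcal H^L$ be the set of matrices of induced norm at most $L$. Using rank-one matrices, one sees that $\mathcal H^Ld$ is the ball of radius $L\|d\|_X$ in $Y$, and that $(\mathcal H^L)^Tu$ is the ball of radius $L\|u\|_{Y^*}$ in $X^*$. So the mappings in question are the bounded $\mathcal H^L$-Lipschitz ones, and (3.2) reads

$$\|A^Tv\|_{X^*}>L\|v-\gamma(v)\nu\|_{Y^*}\quad\text{for all }v\in D_M\setminus\{0\}. \tag{5.2}$$

If $L<L'<\varrho(A)$, some pair $(\nu,M)$ satisfies $\|A^Tv\|_{X^*}\ge L'\|v-\gamma(v)\nu\|_{Y^*}$ on $\operatorname{bd}M$. By homogeneity and continuity, the inequality holds on $D_M$. Since $A^T$ is injective, (5.2) follows, and Theorem 4.3 gives a solution.

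If $L=\varrho(A)$ and $A$ is invertible, solve the inclusion for $tG$ with $0<t<1$. The solutions stay bounded, and any cluster point as $t\uparrow1$ solves it for $G$.

If $\varrho(A)<L'<L$, then $(A,\mathcal H^{L'})$ has no barrier. Apply Theorem 4.2 with $\varepsilon$ so small that $(\mathcal H^{L'})_\varepsilon\subset\mathcal H^L$. □

**Remark 5.2.** Let $A$ be invertible and $m\ge2$. Let $a_2$ be the distance from $A^{-1}:Y\to X$ to the operators of rank at most one, that is, its second approximation number [23].

(i) On the boundary of a half-space $M=\{\langle e,\cdot\rangle\le1\}$, we have $v-\nu=(I-\nu e^T)v$. The infimum in (5.1) is then the reciprocal of the induced norm of $A^{-1}-A^{-1}e\nu^T$. Thus half-spaces yield exactly the bound $1/a_2$. They correspond to a Lyapunov–Schmidt reduction of the kind used in [4], in which a rank-one part is split off and the rest is a contraction.

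(ii) One always has $1/a_2\le\varrho(A)\le2/a_2$. To prove the upper bound, let $(\nu,M)$ be a barrier for $\mathcal H^L$ with $L>0$. Suppose that $y\ne0$, $\langle\nu,y\rangle=0$ and $\|y\|_Y\le L\|A^{-1}y\|_X$. Some $H\in\mathcal H^L$ with range $\mathbb Ry$ sends $A^{-1}y$ to $-y$. Then $A+H$ is singular and $H^T\nu=0$, contrary to (3.2) and (3.3). So $A^{-1}$ has norm at most $1/L$ on $\nu^\perp$. Composing with a projection onto $\nu^\perp$ of norm at most two gives $a_2\le2/L$. If $Y$ is Euclidean, the orthogonal projection gives $\varrho(A)=1/a_2$.

For other norms, half-spaces can miss the true threshold.

**Example 5.3.** Give $X=\mathbb R^3$ the $\ell_1$ norm and $Y=\mathbb R^3$ the $\ell_\infty$ norm. Put $\mathbf 1:=(1,1,1)^T$ and $A:=(I+10\,\mathbf 1\mathbf 1^T)^{-1}$. We show that

$$1/a_2\le10/23<53/117\le\varrho(A). \tag{5.3}$$

Write $\xi:=A^Tv$ and $s:=\xi_1+\xi_2+\xi_3$, so that $v=\xi+10s\mathbf 1$. The function $g(v):=(53s-\min_i\xi_i)/5$ is sublinear. Take $\nu:=\mathbf 1$ and $M:=\{g\le1\}$. For the last inequality in (5.3), it suffices to prove that

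$$u:=v-g(v)\mathbf 1=\xi-\tfrac15\big(3s-\min_i\xi_i\big)\mathbf 1$$

satisfies $\|u\|_1\le117/53$ whenever $\|\xi\|_\infty\le1$ and $g(v)\ge0$.

By symmetry, assume that $1\ge\xi_1\ge\xi_2\ge\xi_3\ge-1$. On this simplex, $g$ and $u$ are linear in $\xi$. The part where $g\ge0$ is a polytope whose vertices are $0$ and the five points below.

| $\xi$ | $\ell_1$ norm of $u$ |
|---|---|
| $(1,1,1)$ | $9/5$ |
| $(1,1,-1)$ | $11/5$ |
| $(1,-53/105,-53/105)$ | $221/105$ |
| $(1,-1/53,-1)$ | $117/53$ |
| $(26/53,26/53,-1)$ | $95/53$ |

The required bound follows by convexity.

For the first inequality in (5.3), suppose that $A^{-1}=R+E$, where $R$ has rank at most one and $E:\ell_\infty\to\ell_1$ has norm $t\le23/10$. Let $q_1,q_2,q_3$ be the sign vectors with exactly one negative entry. The orthogonal projection onto $\mathbf 1^\perp$ is

$$\Pi=\tfrac14\sum_{i=1}^3q_iq_i^T-\tfrac1{12}\mathbf 1\mathbf 1^T.$$

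Hence $\operatorname{tr}(\Pi E)\le5t/6$. Also $\langle\mathbf 1,R\mathbf 1\rangle\ge93-t\ge90$. Since $R$ has rank one, $R=R\mathbf 1\mathbf 1^TR/\langle\mathbf 1,R\mathbf 1\rangle$, and therefore

$$\operatorname{tr}(\Pi R)=\frac{\langle\Pi E\mathbf 1,\Pi E^T\mathbf 1\rangle}{\langle\mathbf 1,R\mathbf 1\rangle}\le\frac{t^2}{90}.$$

We obtain $2=\operatorname{tr}(\Pi A^{-1})\le5t/6+t^2/90<2$, a contradiction. This proves (5.3).

We turn to componentwise bounds. Absolute values and inequalities for vectors and matrices are understood entrywise. A mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with non-empty closed values has the *Lipschitz matrix* $P\ge0$ if, for all $x,x'$ and $z\in T(x)$, some $z'\in T(x')$ satisfies $|z-z'|\le P|x-x'|$. The set-valued form of Perov's theorem [22, 11] provides a fixed point when the spectral radius $\operatorname{spr}P$ is less than one. Let $P_{(i)}$ be obtained from $P$ by deleting row $i$ and column $i$.

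**THEOREM 5.4.** *Let $P$ be a non-negative matrix of order $n\ge2$. If*

$$\min_{1\le i\le n}\operatorname{spr}P_{(i)}\le1, \tag{5.4}$$

*then every bounded mapping with Lipschitz matrix $P$ has a fixed point. If all entries of $P$ are positive, (5.4) is also necessary for this conclusion.*

*Proof.* Put $\mathcal H(P):=\{H:|H|\le P\}$. A mapping $T$ has Lipschitz matrix $P$ exactly when $G:=-T$ is $\mathcal H(P)$-Lipschitz. Its fixed points are the solutions of $0\in x+G(x)$. For $A=I$, we have

$$\Sigma(\nu)=\{v:|v|\le P^T|v-\nu|\}.$$

Suppose first that $\operatorname{spr}P_{(i)}<1$. Let $\nu$ be the $i$th coordinate vector, and let $M:=\{v:v_i\le1\}$. On $D_M=\{v_i\ge0\}$, the vector $u:=v-\gamma(v)\nu$ is $v$ with its $i$th coordinate replaced by zero. If $|v|\le P^T|u|$, the remaining coordinates form a vector $u'$ with $|u'|\le P_{(i)}^T|u'|$. Iteration gives $u'=0$, and then $v=0$. Thus $(\nu,M)$ is a barrier, and Theorem 4.3 applies. If $\operatorname{spr}P_{(i)}=1$, take fixed points of $tT$ and let $t\uparrow1$.

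Now let $P$ have positive entries and violate (5.4). Choose $t_0\in(0,1)$ such that $P':=t_0P$ satisfies $\operatorname{spr}P'_{(i)}\ge1$ for all $i$. For small $\varepsilon$, we have $\mathcal H(P')_\varepsilon\subset\mathcal H(P)$. By Theorem 4.2, it suffices to exclude a barrier $(\nu,M)$ for $(I,\mathcal H(P'))$. Suppose that one exists, and form the sets $\Sigma(\cdot)$ with $P'$.

The set $Z:=\Sigma(0)\setminus\{0\}$ is the union of the coordinate reflections of the convex set

$$K:=\{v\ge0:\ v\ne0,\ v\le P'^Tv\}.$$

For each $i$, a Perron eigenvector of $(P'_{(i)})^T$, extended by zero, is a point of $K$ with vanishing $i$th coordinate. So any two reflections of $K$ that differ in one sign intersect, and $Z$ is connected. It misses $\operatorname{bd}M^\infty$. Being symmetric, it cannot lie in $\operatorname{int}M^\infty$. Therefore

$$Z\cap M^\infty=\emptyset. \tag{5.5}$$

We contradict (5.5) by a continuation argument familiar from interval linear systems (compare [16]). Since $Z\ne\emptyset$, there is $H\in\mathcal H(P')$ such that $I+H$ is singular. After rescaling $H$, we may assume that $I+tH$ is invertible for $0\le t<1$. The curve

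$$v(t):=t(I+tH^T)^{-1}H^T\nu,\qquad0\le t<1,$$

starts at $0$ and lies in $\Sigma(\nu)$. It therefore stays in $M$.

If the curve is unbounded, it has a limiting unit direction in $M^\infty\cap\ker(I+H^T)$. If it is bounded, let $v_1\in M$ be a cluster point as $t\uparrow1$. The affine space $v_1+\ker(I+H^T)$ lies in $\Sigma(\nu)$ and meets $M$, so it lies in $M$. Hence $\ker(I+H^T)\subset M^\infty$. Both cases contradict (5.5). □

In particular, one row and the corresponding column of the Lipschitz matrix may be arbitrarily large.

## 6. Convergence of Newton's method

Let $f:X\to Y$ be continuous, let $F:X\rightrightarrows Y$ have closed graph, and let $0\in f(\bar x)+F(\bar x)$. Given $a,\varepsilon>0$ and a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$, we consider approximations $\mathcal A:X\times X\rightrightarrows Y$ such that

(N1) $\mathcal A(\cdot,u)-f$ is $\mathcal H_\varepsilon$-Lipschitz on $\mathbb B[\bar x,a]$ for each $u\in\mathbb B[\bar x,a]$;

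(N2) $\mathcal A(x,u)\subset f(x)+\omega(\|x-u\|)\|x-u\|\mathbb B_Y$ for all $x,u\in\mathbb B[\bar x,a]$.

Condition (N2) controls the whole value of the approximation, whereas the accuracy condition in [1, Theorem 4.1] controls only its nearest point. In exchange, the restriction on the Lipschitz constant imposed there can be replaced by the existence of a barrier.

**THEOREM 6.1.** *Suppose that $f+F$ is metrically regular at $(\bar x,0)$.*

(i) *Let $(f+F,\mathcal H)$ have a barrier at $\bar x$, and let $\varepsilon,\tau$ be given by Theorem 3.3. Assume that all $\mathcal A_k$ satisfy (N1) and (N2), where $\lim_{t\downarrow0}\omega(t)<1/(2\tau)$. Then every $x_0$ close enough to $\bar x$ starts a sequence that satisfies (1.2) and*

$$\|x_{k+1}-\bar x\|\le2\tau\,\omega(2\|x_k-\bar x\|)\,\|x_k-\bar x\|. \tag{6.1}$$

*This sequence converges to $\bar x$ linearly. The convergence is super-linear if $\omega(t)\to0$, and quadratic if $\omega(t)=O(t)$, as $t\downarrow0$.*

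(ii) *Let $F\equiv\{0\}$, let $f$ be strictly differentiable at $\bar x$, and suppose that $(f,\mathcal H)$ has no barrier at $\bar x$. Let $\varepsilon>0$, and let $\omega$ be positive on $(0,\infty)$. Then there are $a>0$ and an approximation $\mathcal A$ satisfying (N1) and (N2) such that*

$$0\notin\mathcal A(x,u)\quad\text{whenever }x,u\in\mathbb B[\bar x,a]\text{ and }f(u)\ne0.$$

*Proof.* (i) Let $r_0$ be as in Definition 3.1. Choose $\delta\in(0,\min\{a,r_0\}]$ with $q:=2\tau\omega(2\delta)<1$. Suppose that $t:=\|x_k-\bar x\|\le\delta$, and put $r:=2\tau\omega(2t)t\le qt$.

For $x\in\mathbb B[\bar x,r]$, we have $\|x-x_k\|\le2t$. By (N2), the mapping $G:=\mathcal A_k(\cdot,x_k)-f$ sends this ball into $(r/\tau)\mathbb B_Y$. If $r=0$, take $x_{k+1}:=\bar x$. Otherwise, Theorem 3.3 provides a solution $x_{k+1}\in\mathbb B[\bar x,r]$ of (1.2). Induction gives (6.1) and the stated rates.

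(ii) The derivative $A$ is surjective by (F3). Let $A^+$ be a linear right inverse, and put

$$\theta(x):=x-\bar x+A^+\big(f(x)-A(x-\bar x)\big).$$

Then $A\theta=f$, and $\theta$ has strict derivative $I$ at $\bar x$. Let $G$ be given by Theorem 4.2 with $\varepsilon/3$ in place of $\varepsilon$. There is $a>0$ such that, for every $s>0$, the mapping $G_s(x):=sG(\theta(x)/s)$ is $\mathcal H_{2\varepsilon/3}$-Lipschitz on $\mathbb B[\bar x,a]$. Moreover, $0\notin f(x)+G_s(x)$ for all $x$.

If $f(u)=0$, put $\mathcal A(\cdot,u):=f$. Otherwise, choose $t>0$ such that $\|f\|\ge\|f(u)\|/2$ on $\mathbb B[u,2t]$. Let $\zeta:X\to[0,1]$ be $(1/t)$-Lipschitz, equal to $0$ on $\mathbb B[u,t]$, and equal to $1$ outside $\mathbb B[u,2t]$. Choose $s$ so small that all points in the range of $G_s$ have norm less than

$$\min\{\varepsilon t/3,\ t\omega(t),\ \|f(u)\|/2\}.$$

Set $\mathcal A(x,u):=f(x)+\zeta(x)G_s(x)$. The first bound gives (N1) by Lemma 2.1(iii), and the second gives (N2). The third excludes zeros of $\mathcal A(\cdot,u)$ in $\mathbb B[u,2t]$. Outside that ball, $\mathcal A(\cdot,u)=f+G_s$ has no zeros either. □

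Thus, for a smooth equation without a barrier, no order of accuracy of the approximations guarantees even one local Newton step.

## 7. Concluding remarks

Regularity of all partial linearizations is one special barrier. In finite dimensions, for a strictly differentiable function with surjective derivative, barriers describe exactly those compact convex sets $\mathcal H\ni0$ for which small set-valued perturbations preserve solvability. Example 5.3 shows that convex sets other than half-spaces are needed, even for the $\ell_1$ and $\ell_\infty$ norms.

For a non-smooth or set-valued $\Phi$, we have proved sufficiency only. Both main proofs use compactness, so the Banach space setting of [1] remains to be treated. Finally, Theorem 6.1(i), like the local theorems in [1], asserts that a convergent sequence exists and does not give a rule for selecting it.
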